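\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\polylog}{polylog}

\title{\textbf{The Price of Secure Aggregation in Every Norm:\\ Two Rounds Reach the Entropy Limit}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the mean of $n$ inputs from a finite domain $\X$ through secure aggregation (SecAgg), with error measured in an arbitrary norm. If it takes $H$ bits to write down the answer to the desired accuracy, then each client must send about $H$ bits. This limit was known to be attainable in particular geometries, such as Euclidean mean estimation and frequency estimation. We show that it is attainable in all of them: two rounds of SecAgg and $\tilde O(H)$ bits per client always suffice. The losses in communication and accuracy are polylogarithmic, and they do not depend on the norm or on the dimension. When $n\varepsilon\ge|\X|$, the protocol can also be made differentially private against the server, with the accuracy of the best central mechanism up to polylogarithmic factors.

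The second round is necessary. For linear queries under maximum error, one round costs $\tilde O(H^2)$ bits, and there are workloads on which every one-round protocol needs $\tilde\Omega(H^2)$ bits, whatever group and encoders it uses.
\end{abstract}

\section{Introduction}
In federated learning and analytics, a server computes statistics of data that remain on clients' devices. Secure aggregation (SecAgg) \citep{bonawitz} lets the server learn the sum of the clients' messages in a finite group and nothing else. If clients add noise before summation, the server's view can also satisfy differential privacy (DP) \citep{kls}.

Summation restricts compression. Many of the best summaries of a dataset are built by inspecting the data and selecting representative points, and summaries of this kind cannot be added in a group. The sum is also no longer than a single message, so every client must send at least as many bits as are needed to describe the answer. We call this number, a metric entropy, $H$.

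\citet{chen22} used this observation to determine the price of SecAgg for distributed mean estimation (DME) on the Euclidean ball, where random projections meet the lower bound. \citet{chenfreq} treated frequency estimation with a different sketch. Both upper bounds rely on the geometry at hand. They do not cover general range counts, kernel density estimates, transport distances or uniform approximation of a loss function, although each of these is mean estimation in some norm. Is the length of the answer always the whole price of SecAgg, or does the requirement that messages be added have a cost of its own?

We answer this question for every finite domain $\X$, up to logarithmic factors. The answer depends on the number of rounds.

Our main result (Theorem~\ref{thm:main}) is that \emph{two rounds reach the entropy limit in every norm}. If $H$ bits describe the mean to accuracy $\alpha$, then two rounds of SecAgg with $\tilde O(H)$ bits per client give error $O(\alpha\log^8H)$. Thus any way of summarizing the mean, however nonlinear, can be replaced by two successive linear sketches of the histogram with nearly the same total size. For maximum error over a family of queries there is no loss in accuracy. Since the protocol is linear in the histogram, it can be combined with distributed noise. For $n\varepsilon\ge|\X|$ this gives near-central accuracy at the same cost (Theorem~\ref{thm:dp}).

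We complement this by showing that \emph{one round can cost quadratically more} (Theorem~\ref{thm:one}). There are query workloads with $H=\tilde O(1/\alpha)$ on which every one-round protocol needs $\Omega(1/\alpha^2)$ bits, even without privacy. For maximum error, the gap is never more than quadratic.

These results concern communication only, and we do not claim efficient computation. The hidden factors include powers of $\log|\X|$, so the bounds are most useful when a single input has a short description, as is usual in federated analytics.

\paragraph{Organization}
Sections~\ref{sec:rel}--\ref{sec:form} give related work, preliminaries and the model. Section~\ref{sec:main} presents the two-round scheme and its optimality. Section~\ref{sec:dp} adds privacy, Section~\ref{sec:one} treats a single round, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\section{Related Work}\label{sec:rel}
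\paragraph{SecAgg and distributed DP}
The closest works are \citet{chen22} and \citet{chenfreq}. Our entropy lower bound follows the covering argument of the former. \citet{ullah} use interaction to adapt the size of a Euclidean sketch to the instance, whereas here interaction reduces the worst-case cost. \citet{chenamp} show that a trusted server or a shuffler can be cheaper than SecAgg. The near-optimality of correlated Gaussian noise for large datasets comes from discrepancy theory \citep{mn,ntz,dntt}. We use those results, and what we add is the communication bound.

\paragraph{Summaries and linear sketches}
Small coresets are known for range counting \citep{matousek} and kernel density estimation \citep{pt}, and such summaries can often be merged \citep{mergeable}. Merging is not a group operation, so these constructions do not give SecAgg protocols. Linear sketches can be much larger than other summaries for nonlinear problems such as matching \citep{akly}, and adaptivity can help randomized linear measurements \citep{knu}. We know of no earlier result bounding the size of adaptive sketches by metric entropy in all norms. Our one-round lower bound is related to index coding \citep{index} and to counting bounds for minrank \citep{grw}.

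\paragraph{Control variates and Banach space geometry}
Our estimator learns control variates from a sample, an idea familiar in Monte Carlo integration \citep{oates}. Lemma~\ref{lem:V} is in the spirit of the Milman--Pisier estimates relating entropy to Gaussian averages, and Lemma~\ref{lem:lin} adapts the proof of Pisier's bound on the Rademacher projection. Both are presented in \citet{pisier}. The main new step is to build the control variates from about $H$ samples, in any norm and without knowing the distribution.

\section{Preliminaries}
The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\|Z\|_{L_2}=(\E\|Z\|^2)^{1/2}$. Throughout, $\sigma$ is a vector of independent uniform signs and $g$ is a standard Gaussian vector. Mutual information $\mathrm I$ is in nats.

\subsection{Differential Privacy}
\begin{definition}[\citealp{bs}]
A mechanism $M$ is $\rho$-zCDP if $D_\lambda(M(x^n)\,\|\,M(y^n))\le\lambda\rho$ for all R\'enyi orders $\lambda>1$ and all datasets $x^n,y^n$ that differ in one client's input.
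\end{definition}
If $m$ inputs change, the same bound holds with $m^2\rho$ in place of $\rho$.

\begin{lemma}[Distributed discrete Gaussian; \citealp{kls,cks}]\label{lem:ddg}
Let $\xi_1,\dots,\xi_n\in\Z^t$ have independent discrete Gaussian coordinates of scale $\varsigma\ge1/2$. These coordinates are symmetric and $\varsigma$-subgaussian. If the range of $f:\X\to\Z^t$ has Euclidean diameter at most $\Delta_2$, then $\sum_i(f(x_i)+\xi_i)$ is $\frac12\varepsilon_0^2$-zCDP, where
$\varepsilon_0^2=\Delta_2^2/(n\varsigma^2)+20nt\,e^{-\pi^2\varsigma^2}$.
\end{lemma}

\subsection{Sampling from a linear sketch}
\begin{lemma}[Perfect $\ell_1$ sampling; \citealp{jw}]\label{lem:jw}
For $N\ge|\X|$ there is a random integer matrix $S$, with $\polylog N$ rows and entries of $\polylog N$ bits, with the following property. For every $h\in\Z_{\ge0}^\X$ with $0<\|h\|_1\le N$, one can compute from $(S,Sh)$ an element of $\X$ whose law is within total variation distance $1/N$ of $h/\|h\|_1$.
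\end{lemma}

\subsection{Random sums in normed spaces}
For a subspace $V$ of a normed space $E$, let $\|v\|_V$ be the distance from $v$ to $V$. For a linear map $u:\R^j\to E$, let $\ell_V(u)=(\E\|ug\|_V^2)^{1/2}$, and write $\ell=\ell_{\{0\}}$. We use the following standard facts \citep{pisier,lt}.
\begin{itemize}
\item[(F1)] $\ell_V$ is a seminorm, and $\ell_V(uA)\le\|A\|_{\rm op}\,\ell_V(u)$ for every matrix $A$.
\item[(F2)] For fixed vectors $v_i$ and independent symmetric scalars $\xi_i$,
\[
\Big\|\sum\xi_iv_i\Big\|_{L_2}\le\big\|\max_i|\xi_i|\big\|_{L_2}\Big\|\sum\sigma_iv_i\Big\|_{L_2},\qquad
\Big\|\sum\sigma_iv_i\Big\|_{L_2}\le\sqrt{\tfrac\pi2}\,\Big\|\sum g_iv_i\Big\|_{L_2}.
\]
\item[(F3)] For independent centered $Z_i\in\R^d$, $\ \E\|\sum Z_i\|_\infty^2\le C\log(2d)\sum\E\|Z_i\|_\infty^2$.
\end{itemize}

\begin{lemma}\label{lem:trace}
Let $Y$ be jointly distributed with $\sigma$. Put $\hat\sigma=\E[\sigma\mid Y]$ and $\Gamma=\E\hat\sigma\hat\sigma^\top$. Then $\Gamma=\E\hat\sigma\sigma^\top$, $\ 0\preceq\Gamma\preceq\Id$, and $\tr\Gamma\le2\,\mathrm I(\sigma;Y)$.
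\end{lemma}
The first two claims are properties of conditional expectation. For the third, Pinsker's inequality gives $\E\hat\sigma_i^2\le2\,\mathrm I(\sigma_i;Y)$, and independence gives $\sum_i\mathrm I(\sigma_i;Y)\le\mathrm I(\sigma;Y)$.

\section{Problem Formulation}\label{sec:form}
\paragraph{Distributed mean estimation in a norm}
Let $\X$ be a finite subset of a real normed space $E$, with $|\X|\ge2$ and diameter at most $1$. After translating, we may assume that $0\in\X$ and $E=\spn\X$. Client $i$ holds $x_i\in\X$, and the server estimates $\mu=\frac1n\sum_ix_i$. The \emph{error} of an estimator is $\max_{x^n}\|\hat\mu-\mu\|_{L_2}$.

This includes every bounded family of linear queries: identify an item with its vector of query values and use the supremum norm. When there are $d$ queries and the norm is that of $\ell_\infty^d$, we speak of \emph{maximum error}.

\paragraph{SecAgg protocols}
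An $R$-round protocol specifies finite abelian groups $G_1,\dots,G_R$. In round $j$, each client computes an element of $G_j$ from its input, public and private coins, and the server's earlier broadcasts. Encoders may be nonlinear and may differ between clients. The server sees only the public coins and the sum in each round. The protocol is private if this entire view is private. Its cost is $\sum_j\log_2|G_j|$ bits per client. Let $b_R(\alpha)$ be the least cost of an $R$-round protocol, private or not, with error at most $\alpha$.

\paragraph{The length of the answer}
For $\alpha\in(0,1)$, let $\mathcal N(\alpha)$ be the least number of balls of radius $\alpha$ that cover all possible means of $n$ inputs, and put
\[
H(\alpha)=2+\log_2\mathcal N(\alpha).
\]
The notation $\tilde O$ hides absolute powers of $\log(n|\X|/\alpha)$. In statements about maximum error it also hides powers of $\log(2d)$.

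\section{Communication Cost of DME with SecAgg in Every Norm}\label{sec:main}
\paragraph{Projection and sampling}
In a Euclidean norm, a random projection to $O(H)$ dimensions nearly preserves the distances from $\mu$ to all centers of a cover, so one round is enough. General norms have no such dimension reduction. Sampling works in every norm but is wasteful. For frequency estimation under maximum error it needs order $\alpha^{-2}$ samples, although $H=\tilde O(1/\alpha)$.

We combine the two. We split each input as $x=(x-r(x))+r(x)$, where $x-r(x)$ lies in a subspace $W$ of dimension $\tilde O(H)$. The first part is summed over all clients, and the mean of the remainder $r$ is estimated from $\tilde O(H)$ samples. The difficulty is to find $W$ and $r$ for which so few samples suffice.

Write $H=H(\alpha)$, let $L$ be the least integer at least $2$ with $2^{L-1}\ge20HL^3$, and set
\begin{equation}\label{eq:par}
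s=2^{L-1},\qquad \eta=\frac1{20L^3},\qquad k=\Big\lfloor\frac s{6L^2}\Big\rfloor,\qquad \Delta=16\alpha s.
\end{equation}
Then $L=O(\log H)$, $\ H\le\eta s$, $\ s\le40HL^3$ and $k\ge s/(12L^2)$. If $n<2s$, the whole histogram fits in $\tilde O(H)$ bits, so the main case is $n\ge2s$.

\paragraph{Finding the subspace}
We first remove a subspace that depends only on the problem. Modulo this subspace, every short list of inputs has small Gaussian sums in all but a small fraction of directions.

\begin{lemma}\label{lem:V}
If $n\ge2s$, there is a subspace $V\subseteq E$ with $\dim V<s$ such that:
\begin{itemize}
\item[(i)] $\|x\|_V\le2\Delta$ for every $x\in\X$.
\item[(ii)] For all $x_1,\dots,x_j\in\X$ with $1\le j\le s$, there is a matrix $0\preceq\Gamma\preceq\Id$ with $\tr\Gamma\le2\eta j$ and $\ell_V(u(\Id-\Gamma))\le CL^{5/2}\Delta$, where $u(a)=\sum_ia_ix_i$.
\end{itemize}
\end{lemma}

The remaining directions depend on the data. The span of a sample captures them.

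\begin{lemma}\label{lem:span}
Let $V$ be as above. Let $t_1,\dots,t_s,x_1,\dots,x_k$ be independent samples from any distribution on $\X$, and let $W=V+\spn\{t_1,\dots,t_s\}$. Then
$\E\|\sum_{i\le k}\sigma_ix_i\|_W^2\le CL^7\Delta^2$.
\end{lemma}

\paragraph{Making the approximation additive}
Lemma~\ref{lem:span} says that a \emph{sum} of fresh samples is close to $W$. In a general norm, the closest point of $W$ is a nonlinear function of that sum, and a client knows only its own term. We resolve this by smoothing the closest-point map with a second sample.

Fix an auxiliary Euclidean norm on $E$. Among the points of $W$ closest to $v$ in the norm of $E$, let $w$ have the least Euclidean norm, and put $Q_W(v)=v-w$. This map is odd, and $\|Q_W(v)\|=\|v\|_W$. Let $\nu$ be the law on $\{0,1,-1\}$ with probabilities $\frac12,\frac14,\frac14$. For a list $U=(t'_1,\dots,t'_m)$, define
\begin{equation}\label{eq:r}
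r_U(x)=\E_{y\sim\nu^m}\,Q_W\Big(x+\sum_{j\le m}y_jt'_j\Big).
\end{equation}
Since the $y_j$ are centered, $x-r_U(x)\in W$.

\begin{lemma}\label{lem:lift}
Fix any subspace $W$ and any $x_1,\dots,x_k\in E$, and let $D=\dim W+k$. Draw $z\sim\nu^k$ and let $U(z)=(x_i:z_i=0)$. Then
\[
\E\Big\|\sum_iz_i\,r_{U(z)}(x_i)\Big\|^2\le C\log^4(2D)\;\E\Big\|\sum_i\sigma_ix_i\Big\|_W^2 .
\]
\end{lemma}

These lemmas lead to Algorithm~\ref{alg}. Let $h=\sum_ie_{x_i}\in\Z^\X$ be the histogram. For an integer matrix $S$, SecAgg computes $Sh$ when client $i$ sends $Se_{x_i}$ modulo a sufficiently large integer.

\begin{algorithm}[ht]
\caption{Two-round DME in an arbitrary norm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Public:} the parameters \eqref{eq:par}, the subspace $V$, $k'=\lceil k/2\rceil$, and $m\sim\mathrm{Bin}(k,\frac12)$ conditioned on $m\le k/2$.
\STATE \textbf{Round 1:} Aggregate $\|h\|_1$ and independent copies of the sketch in Lemma~\ref{lem:jw}. The server decodes samples $t_1,\dots,t_s$, $\ U=(t'_1,\dots,t'_m)$ and $x'_1,\dots,x'_{k'}$.
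\STATE The server broadcasts the first two lists. They determine $W=V+\spn\{t_1,\dots,t_s\}$ and $r=r_U$.
\STATE \textbf{Round 2:} Aggregate the rounded coordinates of $x_i-r(x_i)\in W$. Let $\bar w$ be the resulting mean.
\STATE \textbf{Return:} a point of $\conv\X$ closest to $\bar w+\frac1{k'}\sum_jr(x'_j)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Two rounds reach the entropy limit]\label{thm:main}
For every norm, domain $\X$, number of clients $n$ and $\alpha\in(0,1)$, there is a two-round SecAgg protocol such that:
\begin{itemize}
\item each round aggregates a linear function of the histogram;
\item the cost is $\tilde O(H(\alpha))$ bits per client;
\item the error is at most $C\alpha\log^8H(\alpha)$.
\end{itemize}
For maximum error, the error can be reduced to $\alpha/4$ at cost $\tilde O(H(\alpha))$.
\end{theorem}

\paragraph{Lower bound for any number of rounds}
Take a maximal set of means with pairwise distances greater than $4\alpha$. It has at least $\mathcal N(4\alpha)$ elements. A protocol with error $\alpha$ identifies a uniformly random one with probability at least $3/4$. Given the public coins and its own coins, the server has at most $2^b$ possible views, where $b$ is the cost. Hence $2^b\ge\frac34\mathcal N(4\alpha)$. Together with Theorem~\ref{thm:main}, this gives the following.

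\begin{corollary}\label{cor}
Let $\alpha<1/4$. In every norm and for every $R$, $\ b_R(\alpha)\ge H(4\alpha)-3$, while two rounds achieve error $\tilde O(\alpha)$ with $\tilde O(H(4\alpha))$ bits. For maximum error and every $R\ge2$,
\[
H(4\alpha)-3\le b_R(\alpha)\le b_2(\alpha)\le\tilde O(H(4\alpha)).
\]
\end{corollary}

\begin{remark}
Every coreset bound now transfers to SecAgg. If each dataset has at most $m$ points whose average is within $\alpha$ of its mean, then $H(\alpha)=O(m\log|\X|)$. For example, on a finite set in $\R^v$ with $v$ fixed, all halfspace counts can be estimated with $\tilde O(\alpha^{-2v/(v+1)})$ bits per client, by \citet{matousek}.
\end{remark}

\section{DME with SecAgg and DP}\label{sec:dp}
Algorithm~\ref{alg} reveals samples from the histogram, so it is not private as stated. However, it accesses the histogram only through linear maps. Clients can therefore run it on additive shares of a \emph{noisy} histogram, keeping the same shares in both rounds. The full noisy histogram is never transmitted, and the server's view is a post-processing of it. The next theorem follows by shaping the noise to the norm.

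\begin{theorem}[Central accuracy at the entropy limit]\label{thm:dp}
Let $\varepsilon\in(0,1]$ and $n\varepsilon\ge|\X|$. In any norm, suppose that some central $\frac12\varepsilon^2$-zCDP mechanism has error at most $\alpha\in(0,1)$. Then there is a two-round SecAgg protocol such that:
\begin{itemize}
\item the server's view is $\frac12\varepsilon^2$-zCDP;
\item the error is $\tilde O(\alpha)$;
\item the cost is $\tilde O(H(\alpha))$ bits per client.
\end{itemize}
\end{theorem}

The theorem applies at the optimal central error and at every coarser target. By Corollary~\ref{cor}, even a non-private protocol with unlimited rounds needs $H(\alpha)-3$ bits for error $\alpha/4$.

\section{The Price of a Single Round}\label{sec:one}
With one round, the subspace must be chosen before any data are seen. We can still take $W=V$, and Lemma~\ref{lem:V}(i) then shows that $\tilde O(H^2)$ samples suffice for maximum error. In general, no protocol does substantially better.

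\begin{theorem}[A tight quadratic gap]\label{thm:one}
Consider maximum error.
\begin{itemize}
\item[(a)] For every domain, every $n$ and every $\alpha<1/4$, $\ b_1(\alpha)=\tilde O(H(4\alpha)^2)$.
\item[(b)] For every sufficiently small $\alpha$ there is a domain $\X\subset\R^d$, with $|\X|$ and $d$ polynomial in $1/\alpha$, such that for all $n\ge\alpha^{-2}$,
\[
H(\alpha)=O\big(\alpha^{-1}\log(1/\alpha)\big),\qquad b_2(\alpha)=\tilde O(\alpha^{-1}),\qquad b_1(\alpha)=\Omega(\alpha^{-2}).
\]
\end{itemize}
\end{theorem}

In (b), each query is a random signed count over a block of about $\alpha^{-2}$ items, and blocks overlap very little. Few queries can be large at once, so the answer is short. When all inputs lie in one block, a sample identifies the relevant query and a second round evaluates it. A single round must prepare for all blocks at once, and there are too few encoders to fit their random signs.

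\section{Conclusion}\label{sec:conc}
For mean estimation on a finite domain, the price of SecAgg is the length of the answer, up to logarithmic factors in cost and accuracy. Two rounds attain this price in every norm, and one round does not. Three questions remain open. Can the dependence on $\log|\X|$ be removed in general norms, so that domains of exponential size are also handled at cost near $H$? What is the private trade-off in general norms when $n\varepsilon<|\X|$? For which norms can Algorithm~\ref{alg} be made computationally efficient?

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Suppose first that $n<2s$. Label the items by distinct elements of a prime field whose size exceeds $\max(n,|\X|)$ by at most a factor of two. Aggregate the first $n$ powers of the labels. By Newton's identities these sums determine the histogram, and they cost $\tilde O(s)=\tilde O(H)$ bits.

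Now let $n\ge2s$. For later use, we analyze Algorithm~\ref{alg} on any $h\in\Z^\X_{\ge0}$ with $0<\|h\|_1\le(n|\X|/\alpha)^C$. Put $P=h/\|h\|_1$. The target is $\E_Px$.

\paragraph{Bounding the sampling error}
Assume for now that the samples have law exactly $P$ and that there is no rounding. Then $\bar w=\E_P[x-r(x)]$, so the error before the last step is $\frac1{k'}\sum_j(r(x'_j)-\E_Pr)$.

Let $x_1,\dots,x_k$ be further independent samples from $P$, and let $z\sim\nu^k$. Since $\dim W+k\le3s$, Lemmas~\ref{lem:lift} and~\ref{lem:span} give
\[
\E\Big\|\sum_iz_i\,r_{U(z)}(x_i)\Big\|^2\le CL^{11}\Delta^2.
\]
The support $J$ of $z$ is a uniformly random subset of $[k]$. Conditioning on $|J|\ge k/2$ at most doubles the bound. Under this conditioning, $(W,U(z))$ has the law of $(W,U)$ in the algorithm.

Given $W$, $J$ and $U(z)$, the map $r=r_{U(z)}$ is fixed. The points $x_i$ with $i\in J$ are independent with law $P$, and the corresponding $z_i$ are independent uniform signs. By symmetrization,
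\[
\Big\|\sum_{i\in J}(r(x_i)-\E_Pr)\Big\|_{L_2}\le2\Big\|\sum_{i\in J}z_i\,r(x_i)\Big\|_{L_2}.
\]
By Jensen's inequality, keeping only $k'\le|J|$ of the independent centered terms cannot increase the left side. Hence
\begin{equation}\label{eq:block}
\Big\|\frac1{k'}\sum_{j\le k'}r(x'_j)-\E_Pr\Big\|_{L_2}\le\frac{CL^{11/2}\Delta}{k'}\le C\alpha L^{15/2}.
\end{equation}

\paragraph{Bounding the remaining errors and the cost}
Choose an Auerbach basis of $W$, so that the basis vectors and coordinate functionals all have norm one. By \eqref{eq:r}, $\|r(x)\|\le1+k$. The coordinates of $x-r(x)$ therefore have absolute value at most $k+2$. Round them to multiples of $\alpha/(2s)$. As $\dim W\le2s$, this changes $\bar w$ by at most $\alpha$. After scaling, round 2 applies to $h$ an integer matrix with at most $2s$ rows and entries $O(s^2/\alpha)$.

Round 1 uses at most $3s$ samplers. Take $N\ge\max(|\X|,\,3s/\alpha^2)$ in Lemma~\ref{lem:jw}, and also at least the assumed bound on $\|h\|_1$. The outputs can then be coupled to exact samples so that all agree with probability at least $1-\alpha^2$. The last step of the algorithm at most doubles the error and ensures that it never exceeds $1$. The total error is thus $O(\alpha L^8)$, and both rounds cost $\tilde O(s)=\tilde O(H)$ bits.

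\paragraph{Maximum error}
Replace $x'_1,\dots,x'_{k'}$ by $M$ independent lists of that length and average over all of them. Given $r$, their errors are independent and centered. By (F3), the bound \eqref{eq:block} is multiplied by $C\sqrt{\log(2d)/M}$. Take $M=\lceil CL^{15}\log(2d)\rceil$, and reduce the rounding step and the samplers' total variation error accordingly. This gives error $\alpha/4$ at cost $\tilde O(H)$. \qed

\section{Proof of Theorem~\ref{thm:dp}}
Let $\mathrm{hd}(\X)=\max_{A\subseteq\X}\min_{\chi\in\{\pm1\}^A}\|\sum_{x\in A}\chi_xx\|$ be the hereditary discrepancy. We use the following result.

\begin{theorem}[\citealp{dntt}]\label{thm:dntt}
Let $D=\dim E$. There are a linear map $B:\R^D\to E$ and vectors $a_x$ with $\|a_x\|_2\le1$ and $Ba_x=x$ for all $x\in\X$, such that $\ell(B)\le C(1+\log D)^{5/2}\,\mathrm{hd}(\X)$.
\end{theorem}

\paragraph{From central accuracy to discrepancy}
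This step follows \citet{mn}. Fix a nonempty $A\subseteq\X$ and put $m=\lfloor1/\varepsilon\rfloor$, so that $m|A|\le n$. For uniform $\sigma\in\{\pm1\}^A$, form a dataset with $m$ copies of each $x$ with $\sigma_x=1$, padded with zeros. Let $Y$ be the central mechanism's output, and let $\sigma'$ be a conditionally independent copy of $\sigma$ given $Y$.

By group privacy and Pinsker's inequality, flipping one sign changes the law of $Y$ by at most $1/2$ in total variation. Thus $\E|\E[\sigma_x\mid Y]|\le1/2$, which gives $\Pr(\sigma_x\ne\sigma'_x)\ge1/4$. With probability at least $1/8$, the vector $\chi=(\sigma-\sigma')/2$ therefore has at least $|A|/8$ nonzero entries. The accuracy of $Y$ gives $\E\|\sum\chi_xx\|\le2\alpha n/m\le4\alpha n\varepsilon$. By Markov's inequality, some $\chi$ signs at least an eighth of $A$ and has $\|\sum\chi_xx\|\le36\alpha n\varepsilon$. Repeating on the unsigned elements yields $\mathrm{hd}(\X)\le C\alpha n\varepsilon\log|\X|$. Theorem~\ref{thm:dntt} now gives $\ell(B)=\tilde O(\alpha n\varepsilon)$.

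\paragraph{The noisy histogram}
Let $A$ now denote the matrix with columns $(a_x,e_x)\in\R^t$, where $t=D+|\X|\le2n$. Since $A^\top A\succeq\Id$, its pseudoinverse satisfies $A^+A=\Id$ and $\|A^+\|_{\rm op}\le1$. Define $u:\R^\X\to E$ by $ue_x=x$. Then $u=(B,0)A$, and $AA^+$ is an orthogonal projection. By (F1),
\begin{equation}\label{eq:noise}
\ell(uA^+)\le\ell(B)=\tilde O(\alpha n\varepsilon).
\end{equation}

Take $\tau=C\varepsilon^{-1}\sqrt{\log(2n/\alpha)}$, and let $q$ be a sufficiently large absolute power of $\lceil2n/\alpha\rceil$. Put $\varsigma=5q/(\varepsilon\sqrt n)$ and $\kappa=\lceil q^2(\tau+2)/n\rceil$. Write $[\cdot]$ for entrywise rounding to the nearest integer. Client $i$ draws discrete Gaussian noise $\xi_i$ of scale $\varsigma$ once, and computes
\[
Z_i=[qAe_{x_i}]+\xi_i,\qquad h_i^*=[qA^+]Z_i+\kappa\mathbf 1 .
\]
The clients run Algorithm~\ref{alg} on $h^*=\sum_ih_i^*$, each applying the sketching matrices to its own $h_i^*$. The server multiplies the result by the aggregated total $\sum_xh^*_x$, subtracts $n\kappa\,u\mathbf 1$, and divides by $nq^2$. It returns a closest point of $\conv\X$.

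\paragraph{Privacy analysis}
The map $x\mapsto[qAe_x]$ has range of diameter at most $2\sqrt2q+\sqrt t\le3q$. Lemma~\ref{lem:ddg} applies to $Z=\sum_iZ_i$ with $\varepsilon_0^2\le\frac9{25}\varepsilon^2+20nt/(\pi^2\varsigma^2)\le\varepsilon^2$. Both modular sums are functions of $Z$ and of coins independent of the data. The server's view is therefore $\frac12\varepsilon^2$-zCDP.

\paragraph{Accuracy analysis}
Let $\xi=\frac1q\sum_i\xi_i$. Its coordinates are independent, symmetric and $(5/\varepsilon)$-subgaussian. With probability at least $1-\alpha^2$, all coordinates of $\xi$ and of $A^+\xi$ are at most $\tau$ in absolute value. On this event,
\[
q^{-2}(h^*-n\kappa\mathbf 1)=h+A^+\xi+e,\qquad\|e\|_1\le Cn^2(n+\tau)/q\le\alpha,
\]
where $e$ collects the two rounding errors. It follows that $h^*$ has positive entries and that $\|h^*\|_1\le q^2(n+C\tau|\X|)=\tilde O(nq^2)$. The last step uses $|\X|\le n\varepsilon$. We choose the moduli so that no wraparound occurs for such $h^*$.

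Condition on $h^*$ and apply Appendix~\ref{app:main}. After rescaling, the sketch contributes error $\tilde O(\alpha)$, and it costs $\tilde O(H)$ bits. By (F2) and \eqref{eq:noise}, the noise contributes
\[
\frac1n\|uA^+\xi\|_{L_2}\le\frac{C\sqrt{\log(2t)}}{n\varepsilon}\,\ell(uA^+)=\tilde O(\alpha).
\]
The vector $e$ and the exceptional event contribute $O(\alpha)$.

This used $n\ge2s$. If $n<2s$, then $t<4s$. In that case we aggregate $Z$ directly with $\tilde O(H)$ bits and return a point of $\conv\X$ closest to $uA^+Z/(nq)$. The same privacy and noise bounds apply. \qed

\section{Proof of Theorem~\ref{thm:one}}
\paragraph{Upper bound}
Use the parameters \eqref{eq:par} at accuracy $4\alpha$. If $n<2s$, recover the histogram as in Appendix~\ref{app:main}. Otherwise take $W=V$ and $r=Q_V$. These do not depend on the data, so the two aggregations can be made in one round. Lemma~\ref{lem:V}(i) gives $\|r(x)\|_\infty\le C\alpha s$. By (F3), $Cs^2\log(2d)$ samples estimate the mean of $r$ with error $\alpha/10$. Rounding and sampler errors are handled as before. This proves (a).

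\paragraph{The hard domain}
Put $D=\lfloor1/(100\alpha^2)\rfloor$, $q=D^6$ and $d=C_0Dq$, where $C_0$ is a large integer constant. Let $\Omega=[D]\times[q]$. For each $j\in[d]$, draw $p_j\in[q]^D$ and $f_j\in\{\pm1\}^D$ uniformly and independently. Block $j$ is the set $\{(i,p_j(i)):i\in[D]\}$. Define $v_{i,a}\in\R^d$ by
\[
(v_{i,a})_j=f_j(i)\,\mathbf 1\{p_j(i)=a\},\qquad\text{and let}\qquad\X=\{0\}\cup\{\pm\tfrac12v_\omega:\omega\in\Omega\}.
\]
We show that two properties hold with probability tending to one as $D\to\infty$, and we fix an outcome that has both.

\paragraph{Bounding the entropy}
For $F\subseteq[d]$, let $\deg_F(\omega)$ count the blocks of $F$ that contain $\omega$. The first property is
\begin{equation}\label{eq:exp}
\sum_\omega(\deg_F(\omega)-1)_+\le2|F|\qquad\text{whenever }|F|\le D.
\end{equation}
If $|F|=m$, each of the $Dm$ draws repeats an earlier point with conditional probability at most $D/q$. A union bound shows that \eqref{eq:exp} fails with probability at most
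\[
\sum_{m=1}^Dd^m\binom{Dm}{2m}(D/q)^{2m}\le\sum_{m\ge1}(4C_0/D)^m=o(1).
\]

Put $\beta=\alpha/2$, so that $\lceil1/\beta\rceil\le D$ for small $\alpha$. Every mean satisfies $2\mu=\sum_\omega\lambda_\omega v_\omega$ with $\|\lambda\|_1\le1$. At most $1/\beta$ coefficients exceed $\beta$ in absolute value. Record their positions, and their values to within $\beta^2$. Let $w$ be the sum of the other terms. By \eqref{eq:exp}, $\sum_{j\in F}|w_j|\le1+2\beta|F|$ whenever $|F|\le D$. Hence fewer than $\lceil1/\beta\rceil$ coordinates have $|w_j|>3\beta$. Record their positions, and their values to within $\beta$. This determines $2\mu$ to within $4\beta$, so $H(\alpha)=O(\alpha^{-1}\log D)$. The bound on $b_2$ follows from Theorem~\ref{thm:main}.

\paragraph{No encoder fits most blocks}
Let $G$ be an abelian group of order at most $2^{D/16}$, and let $\psi:\Omega\times\{\pm1\}\to G$ be any map. For uniform $\sigma\in\{\pm1\}^D$, put $Y_j=\sum_i\psi(i,p_j(i),\sigma_i)$. Let $\Gamma_j$ be the matrix of Lemma~\ref{lem:trace} for $Y_j$, so that $\tr\Gamma_j\le D/8$. The second property is that, for every $(G,\psi)$,
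\begin{equation}\label{eq:fit}
f_j^\top\Gamma_jf_j\le D/2\quad\text{for at least half of the }j\in[d].
\end{equation}
Fix the blocks and $(G,\psi)$. The matrices $\Gamma_j$ do not depend on the signs $f_j$. They satisfy $\|\Gamma_j\|_{\rm op}\le1$ and $\|\Gamma_j\|_F^2\le D$. The Hanson--Wright inequality \citep{rv} states that
\[
\Pr(f_j^\top\Gamma_jf_j-\tr\Gamma_j>t)\le2\exp\big(-c\min(t^2/\|\Gamma_j\|_F^2,\ t/\|\Gamma_j\|_{\rm op})\big).
\]
Thus the independent events $f_j^\top\Gamma_jf_j>D/2$ each have probability at most $2e^{-cD}$. For large $D$, \eqref{eq:fit} fails with probability at most $2^d(2e^{-cD})^{d/2}\le e^{-cC_0D^2q/4}$.

Up to isomorphism there are at most $2^{D/8}$ groups $G$, and each admits at most $2^{D^2q/8}$ maps $\psi$. For large $C_0$, a union bound proves \eqref{eq:fit} for all of them at once.

\paragraph{Bounding the error of a protocol}
Consider a one-round protocol of cost at most $D/16$. Form $D$ groups of $m=\lfloor n/D\rfloor\ge n/(2D)$ clients, and give the remaining clients the input $0$. Draw $j$ and $\sigma$ uniformly, and give all clients in group $i$ the input $\frac12\sigma_iv_{i,p_j(i)}$. Then $\mu_j=\frac m{2n}\langle f_j,\sigma\rangle$.

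Condition on all coins of the protocol. Let $\psi(i,a,\pm1)$ be the sum of the messages of group $i$ on input $\pm\frac12v_{i,a}$. The server sees $Y_j$ plus a constant. Even if it is told $j$, its mean squared error for $\langle f_j,\sigma\rangle$ is at least $D-f_j^\top\Gamma_jf_j$. By \eqref{eq:fit},
\[
\E\|\hat\mu-\mu\|_\infty^2\ge\frac1{16D^2}\cdot\frac12\cdot\frac D2=\frac1{64D}>\alpha^2.
\]
Hence $b_1(\alpha)>D/16$. \qed

\section{Proof of Lemmas}
\subsection{A linearization lemma}
\begin{lemma}\label{lem:lin}
Let $\pi,\pi'$ be distributions on finite sets. Let $T_\zeta=\sum_j\zeta^jA_j$ be a polynomial whose coefficients are real operators from $L_2(\pi)$ to $L_2(\pi')$. Suppose that:
\begin{itemize}
\item[(i)] for each $\zeta\in[0,1]$, $\ T_\zeta F(z)=\E[F(y)\mid z]$ under some coupling of $y\sim\pi$ and $z\sim\pi'$;
\item[(ii)] for each complex $\zeta$ with $|\zeta|\le1$, $\ T_\zeta$ is a contraction on scalar functions.
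\end{itemize}
If $F$ takes values in a normed space of dimension at most $D$, then $\|A_1F\|_{L_2}\le8\lceil\log_2(2D)\rceil^2\|F\|_{L_2}$.
\end{lemma}
\begin{proof}
Assume $\|F\|_{L_2}=1$. By (ii) and Cauchy's formula, each $A_j$ is a contraction on scalar functions, and hence on Euclidean-valued functions. By John's theorem the given norm is within a factor $\sqrt D$ of a Euclidean norm, so $\|A_jF\|_{L_2}\le\sqrt D$. By (i) and Jensen's inequality, $\|T_\zeta F\|_{L_2}\le1$ on $[0,1]$.

Let $q=\lceil\log_2(2D)\rceil$. On $[0,\frac12]$, the polynomial $\sum_{j\le q}\zeta^jA_jF$ has norm at most $1+\sqrt D\,2^{-q}\le2$. Markov's inequality for a real polynomial $p$ of degree at most $q$ gives $|p'(0)|\le4q^2\max_{[0,1/2]}|p|$. Apply it after composing with a functional that norms $A_1F$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:V}}
\paragraph{A short description of signed sums}
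Let $x_1,\dots,x_j\in\X$ with $j\le2s$, and let $m=\lfloor n/(2s)\rfloor\ge n/(4s)$. Given $\sigma\in\{\pm1\}^j$, form a dataset with $m$ copies of $x_i$ for each $\sigma_i=1$, padded with zeros. Its mean is $\frac m{2n}\sum_i(1+\sigma_i)x_i$. Let $Y(\sigma)$ be the index of the first ball containing this mean in a fixed optimal $\alpha$-cover. Then $\mathrm I(\sigma;Y)\le H$, and
\begin{equation}\label{eq:cell}
Y(\sigma)=Y(\sigma')\quad\Longrightarrow\quad\Big\|\sum_i(\sigma_i-\sigma'_i)x_i\Big\|\le\frac{4\alpha n}m\le\Delta.
\end{equation}

\paragraph{Constructing $V$}
Call a list $x_1,\dots,x_j$ \emph{compressible modulo $V$} if there is a random variable $Y'$, jointly distributed with $\sigma\in\{\pm1\}^j$, such that
\[
\mathrm I(\sigma;Y')\le\eta j\qquad\text{and}\qquad\Big\|\sum_i(\sigma_i-\E[\sigma_i\mid Y'])x_i\Big\|_V\le\Delta\quad\text{almost surely.}
\]
Start with $V_0=\{0\}$. While some nonempty list $B_t$ of at most $s$ inputs is not compressible modulo $V_{t-1}$, put $V_t=V_{t-1}+\spn B_t$. We claim that the total length of the chosen lists stays below $s$.

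Otherwise, stop when the total length $j$ first reaches or exceeds $s$, so that $s\le j<2s$. Let $Y$ be the description above for the concatenated list, and let $\sigma^t$ be the signs belonging to $B_t$. By independence and the chain rule,
\[
\sum_t\mathrm I(\sigma^t;Y,\sigma^{>t})=\mathrm I(\sigma;Y)\le H\le\eta j.
\]
So for some $t$, the variable $Y'=(Y,\sigma^{>t})$ satisfies $\mathrm I(\sigma^t;Y')\le\eta|B_t|$. Averaging \eqref{eq:cell} over $\sigma'$ given $Y'$ shows that $\|\sum_{i\le j}(\sigma_i-\E[\sigma_i\mid Y'])x_i\|\le\Delta$. In this sum the terms from later lists vanish, and the terms from earlier lists lie in $V_{t-1}$. Thus $B_t$ is compressible modulo $V_{t-1}$, a contradiction.

The process therefore ends with a subspace $V$ of dimension less than $s$, modulo which every nonempty list of at most $s$ inputs is compressible.

\paragraph{Linearizing the description}
Fix such a list and its variable $Y'$. Let $\hat\sigma$ and $\Gamma$ be as in Lemma~\ref{lem:trace}, so that $\tr\Gamma\le2\eta j$. The function $F(\sigma)=u(\sigma-\E[\hat\sigma\mid\sigma])$ satisfies $\|F(\sigma)\|_V\le\Delta$. Since $\E\hat\sigma\sigma^\top=\Gamma$, the degree-one part of its Fourier expansion is $u(\Id-\Gamma)\sigma$.

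The usual noise operator on $\{\pm1\}^j$ multiplies the degree-$i$ part by $\zeta^i$, and it satisfies the hypotheses of Lemma~\ref{lem:lin}. The values of $F$ in $E/V$ span at most $s$ dimensions. Hence $(\E\|u(\Id-\Gamma)\sigma\|_V^2)^{1/2}\le CL^2\Delta$. Replacing signs by Gaussians costs a factor $C\sqrt L$ by (F2), which proves (ii). For a list consisting of one input $x$, we have $(1-\Gamma)x=\E[\sigma F(\sigma)]$ and $\Gamma\le2\eta\le\frac12$. This proves (i). \qed

\subsection{Proof of Lemma~\ref{lem:span}}
Write $\Delta_1=CL^{5/2}\Delta$ for the bound in Lemma~\ref{lem:V}(ii), and $\Pi_A$ for the projection onto the coordinates in $A$. First fix an arbitrary list $x_1,\dots,x_s\in\X$, and let $u(a)=\sum_ia_ix_i$.

\paragraph{Splitting the list into layers}
Put $A_0=[s]$. Let $\Gamma_l$ be the matrix from Lemma~\ref{lem:V}(ii) for the sublist indexed by $A_l$, extended by zeros, with $\Gamma_l=0$ if $A_l$ is empty. Put $A_{l+1}=\{i\in A_l:(\Gamma_l)_{ii}>4\eta\}$. The trace bound gives $|A_{l+1}|\le|A_l|/2$, so $A_L$ is empty.

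Let $J\subseteq[s]$ contain each index independently with probability $p=1/(6L^2)$, and put $J_l=J\cap(A_l\setminus A_{l+1})$. If $\gamma_i$ are the columns of $\Gamma_l^{1/2}$, then
\[
\|\Gamma_l\Pi_{J_l}\|_{\rm op}^2\le\|\Gamma_l^{1/2}\Pi_{J_l}\|_{\rm op}^2=\Big\|\sum_{i\in J_l}\gamma_i\gamma_i^\top\Big\|_{\rm op}.
\]
This is a sum of independent positive semidefinite matrices of norm at most $4\eta$, and its expectation is at most $p\,\Id$. For $t\ge ep$, the matrix Chernoff inequality \citep{tropp} bounds the probability that its norm exceeds $t$ by $s(ep/t)^{t/(4\eta)}$. For $t=L^{-2}$ this is at most $s2^{-5L}\le s^{-4}$. So, with probability at least $1-s^{-3}$,
\begin{equation}\label{eq:good}
\|\Gamma_l\Pi_{J_l}\|_{\rm op}\le1/L\qquad\text{for all }0\le l<L.
\end{equation}

\paragraph{Bounding the Gaussian sum}
Fix $J$ satisfying \eqref{eq:good}. Let $W_J=V+\spn\{x_i:i\notin J\}$ and $G_l=\ell_{W_J}(u\Pi_{A_l})$. Inputs outside $J$ lie in $W_J$, so $G_l\le\ell_{W_J}(u\Pi_{J_l})+G_{l+1}$. Moreover,
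\[
u\Pi_{J_l}=u(\Pi_{A_l}-\Gamma_l)\Pi_{J_l}+(u\Pi_{A_l})(\Gamma_l\Pi_{J_l}).
\]
By (F1), $\ell_{W_J}(u\Pi_{J_l})\le\Delta_1+G_l/L$. Hence $G_l\le(\Delta_1+G_{l+1})/(1-1/L)$. Since $G_L=0$, we obtain $G_0\le4L\Delta_1$.

By (F2), the same bound holds for signs up to a constant. When \eqref{eq:good} fails, Lemma~\ref{lem:V}(i) bounds the distance of any signed sum from $W_J$ by $2s\Delta$. Therefore
\begin{equation}\label{eq:J}
\E_{J,\sigma}\Big\|\sum_{i\in J}\sigma_ix_i\Big\|_{W_J}^2\le CL^7\Delta^2.
\end{equation}

\paragraph{Passing to independent samples}
Now draw the $x_i$ independently from the given distribution. Let $\Phi(a,b)$ be the expected squared distance from a random signed sum of $a$ samples to $V$ plus the span of $b$ other samples. It is nonincreasing in $b$, and it is nondecreasing in $a$ by Jensen's inequality. Averaging \eqref{eq:J} gives $\E\,\Phi(|J|,s-|J|)\le CL^7\Delta^2$. A binomial variable is at least the floor of its mean with probability at least $1/2$, so $\Pr(|J|\ge k)\ge1/2$. Hence $\Phi(k,s)\le2CL^7\Delta^2$. \qed

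\subsection{Proof of Lemma~\ref{lem:lift}}
For $y\in\{0,\pm1\}^k$, let $F(y)=Q_W(\sum_iy_ix_i)$. This function is odd and takes values in $W+\spn\{x_1,\dots,x_k\}$, which has dimension at most $D$.

\paragraph{A family of couplings}
For $\zeta\in[0,1]$, put $\theta=\zeta/6$. Generate $y$ from $z\sim\nu^k$, independently in each coordinate, as follows.
\begin{itemize}
\item If $z_i=0$, then $y_i$ equals each of $\pm1$ with probability $\frac14-\frac\theta2$, and equals $0$ otherwise.
\item If $z_i\ne0$, then $y_i=z_i$ with probability $\theta$, and $y_i=0$ otherwise.
\end{itemize}
For every $\theta$ we have $\Pr(y_i=1)=\Pr(y_i=-1)=\frac18$, so the law $\pi$ of $y$ does not depend on $\zeta$. The operator $T_\zeta F(z)=\E[F(y)\mid z]$ is a polynomial in $\zeta$, and it satisfies hypothesis (i) of Lemma~\ref{lem:lin}.

In one coordinate, $T_\zeta$ maps the orthonormal basis $1,\ 2y,\ (4|y|-1)/\sqrt3$ to
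\[
1,\qquad2\theta z,\qquad(1-4\theta)(1-2|z|)/\sqrt3.
\]
These functions are orthogonal under $\nu$, with norms $1$, $\sqrt2|\theta|$ and $|1-4\theta|/\sqrt3$. All three norms are at most $1$ for complex $|\theta|\le1/6$. A tensor product of Hilbert space contractions is a contraction, so hypothesis (ii) also holds.

\paragraph{The derivative at zero}
At $\theta=0$, the sum $S=\sum_iy_ix_i$ involves only indices with $z_i=0$, and their coefficients have law $\nu$. Thus $S$ is the smoothing variable in the definition of $r_{U(z)}$. We differentiate the product law of $y$ with respect to $\theta$, one coordinate at a time.

An index with $z_i\ne0$ contributes
\[
\E\,Q_W(z_ix_i+S)-\E\,Q_W(S)=z_i\,r_{U(z)}(x_i),
\]
because $Q_W$ is odd and $S$ is symmetric. For an index with $z_i=0$, put $S'=S-y_ix_i$. Its contribution is
\[
\E\,Q_W(S')-\tfrac12\E\,Q_W(S'+x_i)-\tfrac12\E\,Q_W(S'-x_i)=0,
\]
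for the same reason. Hence the linear coefficient of $T_\zeta F$ is $A_1F(z)=\frac16\sum_iz_i\,r_{U(z)}(x_i)$.

Finally, $\E\|F(y)\|^2=\E\|\sum_iy_ix_i\|_W^2\le\E\|\sum_i\sigma_ix_i\|_W^2$, by (F2) applied in $E/W$. Lemma~\ref{lem:lin} completes the proof. \qed

\end{document}
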